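# How many vertices do scaled diagonally dominant inner approximations of the completely positive cone need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouveia, Pong and Saee inner approximate the completely positive cone by placing $t$ vertices in the simplex and using all the segments between them. Linear programming schemes use only the vertices. We ask how many vertices the segments save when the vertices are placed optimally for the problem at hand. In the worst case they save none. For every $m\le n^2/2-O(n)$ there is a completely positive program of order $n$ with $m$ constraints that needs $m$ vertices, a number that always suffices for linear programming. Up to a logarithmic factor in the error term, this persists when the $2\times2$ blocks are replaced by completely positive blocks of order $cn/\log n$. A version for inverse polynomial accuracy also holds. Finally, $n$ vertices suffice for every completely positive matrix of order $n$ if and only if $n\le5$.

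## 1 Introduction

A completely positive program has the form
$$
v_p:=\min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ i=1,\dots,m,\ \ X\in\mathcal{CP}^n\},\tag{1.1}
$$
where $\mathcal{CP}^n$ is the cone generated by the matrices $vv^T$ with $v\in\mathbb R^n_+$. Restricting $v$ to finitely many points of the simplex gives linear programming upper bounds on $v_p$ [5, 21].

Gouveia, Pong and Saee [8], building on [1], let $v$ range over the segments between these points. If the points are the rows of a $t\times n$ matrix $U$, the resulting cone is
$$\mathrm{SDD}^n_+(U)=U^T(\mathrm{SDD}^t_+)U,$$
where $\mathrm{SDD}^t_+$ consists of the nonnegative scaled diagonally dominant matrices of order $t$. The bound is then a second-order cone program. Their problem-dependent schemes search for a good $U$, and the cost of an iteration grows quickly with $t$.

This raises the question of how small $t$ can be for the *best* $U$. A linear program needs as many points as the cp-rank to represent a matrix, and this can be about $n^2/2$. But $t$ points span about $t^2/2$ segments, and $\mathrm{SDD}^t_+$ has full dimension. A dimension count therefore suggests that $t=O(n)$ could be enough.

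We have not found this question in the literature, although related quantities have been studied. The largest cp-rank was shown to be $n^2/2+O(n^{3/2})$ by Bomze, Schachinger and Ullrich [4]. The error term was improved by Schachinger [18], and recently to $O(n)$ by Lavi [13]. Matrices in $\mathrm{SDD}^t_+$ have cp-rank at most $t^2/4$ for $t\ge4$ [2], so these results show that $(\sqrt2-o(1))n$ vertices can be necessary. Shaked-Monderer [19] used factorizations $U^TYU$ with $Y\in\mathrm{SDD}^t_+$ to bound cp-ranks in order six. If $Y$ need only be symmetric and nonnegative, the least $t$ is the SNT-rank of [12], which never exceeds $n$.

In this paper we show that the worst-case number of vertices is $n^2/2+O(n)$, and that for programs with $m\le n^2/2-O(n)$ constraints it is exactly $m$ (Theorem 2). We also treat blocks of larger order $r$, an option raised in [8] for $r=3,4$, for all $r$ up to a constant multiple of $n/\log n$. Large cp-rank alone does not give such bounds. For instance, the factors of the matrices in [13] have three nonzero entries, so for $r=3$ those matrices need only the $n$ vertices of the simplex. We need a face of $\mathcal{CP}^n$ of almost full dimension whose generators have large supports with small overlaps.

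Section 2 defines the vertex number and determines when a square $U$ suffices. Section 3 constructs the face. Section 4 derives the lower bounds, first for exact and then for approximate representations.

### 1.1 Notation and blanket assumptions

We write $\mathcal S^n$ for the symmetric matrices of order $n$, $\mathcal{COP}^n$ for the copositive cone, and $\Delta^n$ for the standard simplex in $\mathbb R^n$. The all-ones matrix is $E$, the cp-rank of $X$ is $\operatorname{cpr}X$, and $\mathbf 1_S$ is the indicator vector of a set $S$. A *zero* of a copositive form is a nonzero nonnegative vector at which it vanishes. Logarithms are to base 2. Constants in $O(\cdot)$ are absolute, and we do not optimize them.

The rows of $U$ always lie in $\Delta^n$. We call (1.1) *regular* if the map $\mathcal A(X)=(\operatorname{tr}(A_iX))_{i=1}^m$ is surjective and both (1.1) and its dual are strictly feasible. A regular program satisfies all the assumptions made in [8], and its optimal value is attained.

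## 2 The vertex number

**Definition 1.** For $r\ge1$, let
$$\mathcal K_r(U):=\operatorname{cone}\{vv^T:\ v\text{ is a convex combination of at most } r\text{ rows of }U\}.$$
The *vertex number* $\tau_r(X)$ of $X\in\mathcal{CP}^n$ is the least number of rows of a $U$ with $X\in\mathcal K_r(U)$. For a program (1.1), $\nu_r$ is the least number of rows of a $U$ such that replacing $\mathcal{CP}^n$ by $\mathcal K_r(U)$ preserves the optimal value.

Thus $\mathcal K_1(U)$ is the linear programming approximation, and $\tau_1=\operatorname{cpr}$. By [8, Section 2], $\mathcal K_2(U)=\mathrm{SDD}^n_+(U)$ when $U$ has at least two rows, and this cone contains all the graph-restricted cones $\mathrm{SDD}^G_+(U)$. In general $\mathcal K_r(U)$ consists of the matrices $U^TYU$ with $Y$ a sum of completely positive blocks of order at most $r$.

**Proposition 1.** *The following statements hold.*

1. *$\operatorname{rank}X\le\tau_r(X)\le\operatorname{cpr}X$, and $\tau_r(U^TYU)\le\tau_r(Y)$ for completely positive $Y$.*
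2. *The sets $\mathcal K_r(U)$ and $\{X\in\mathcal{CP}^n:\tau_r(X)\le t\}$ are closed.*
3. *A regular program with $m$ constraints has $\nu_r\le\nu_1\le m$.*

*Proof.* Item 1 follows from the definition, since $v\mapsto U^Tv$ preserves convex combinations.

By Carathéodory's theorem, each $X\in\mathcal K_r(U)$ is a sum of $\binom{n+1}2$ terms $\mu_iU^Tw_iw_i^TU$. Here $w_i\in\Delta^t$ has at most $r$ nonzero entries, $\mu_i\ge0$ and $\sum\mu_i=\operatorname{tr}(EX)$. For bounded $X$, the data $U,w_i,\mu_i$ range over a compact set. This gives item 2.

For item 3, write an optimal solution as $\sum\mu_iv_iv_i^T$ with $v_i\in\Delta^n$, and fix the $v_i$. The resulting linear program in $\mu\ge0$ has value $v_p$ and has a basic optimal solution, with at most $m$ nonzero entries. ∎

**Example 1.** Let $Q=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ and
$$X=Q\otimes I_3+2I_2\otimes E=\begin{bmatrix}2I+2E&I\\I&2I+2E\end{bmatrix}\in\mathcal{CP}^6 .$$
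We claim that $\tau_2(X)\ge7$. The matrix $X$ is positive definite, and
$$X^{-1}=Q^{-1}\otimes I_3-R\otimes E,\qquad R=\tfrac13\big(Q^{-1}-(Q+6I)^{-1}\big)\succ0 .$$
Its graph consists of two triangles joined by the three *rungs* $\{i,i+3\}$.

Suppose that $U$ is $6\times6$ and $X=\sum vv^T$, where each $v$ is a positive combination of at most two rows of $U$. Let $X=U^TYU$ be the corresponding factorization. Then $U$ is invertible and $Y^{-1}=UX^{-1}U^T$. The support of each $v$ is a clique and contains the supports of the rows that $v$ uses. Each rung is the support of some $v$, so it contains the supports of one or two rows.

If the $i$th rung contains only one, that row is $a_i\otimes e_i$ with $a_i\in\mathbb R^2$ positive, and it is never combined with another row. The corresponding off-diagonal entries of $Y$, and hence of $Y^{-1}$, vanish. Therefore $a_i^TRa=0$ for every row $a\otimes e_j$ with $j\ne i$. It follows that no other rung contains two rows. But then $a_1,a_2,a_3$ are nonzero, pairwise $R$-orthogonal vectors in $\mathbb R^2$, which is impossible.

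So each rung contains two rows, and these are all the rows. A $v$ supported in a triangle can then use only unit vectors, so every $v$ has at most two nonzero entries. This gives $\operatorname{tr}((2I-E)X)\ge0$, whereas this trace is $-6$.

### 2.1 When a square matrix suffices

We use Hildebrand's classification [10], summarized in [19, Section 2.3]. Each extreme ray of $\mathcal{COP}^5$ is generated by a positive semidefinite matrix, by some $e_ie_j^T+e_je_i^T$ with $i\neq j$, or by an *exceptional* matrix. Up to permutation and positive diagonal congruence, an exceptional extreme matrix $A$ is the Horn matrix or a Hildebrand matrix. In both cases $|a_{ij}|\le\sqrt{a_{ii}a_{jj}}$, and the zeros of $A$ in $\Delta^5$ lie on segments among five points.

This classification and elementary congruences were used in [14, 20] to show that the largest cp-rank in order five is six. The next proof uses the same tools.

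**Theorem 1.** *Every $X\in\mathcal{CP}^n$ lies in $\mathrm{SDD}^n_+(U)$ for some $n\times n$ matrix $U$ if and only if $n\le5$.*

*Proof.* For $n\le4$ we have $\operatorname{cpr}X\le n$ [15]. For $n\ge6$, take $X\oplus I_{n-6}$ with $X$ as in Example 1. In a representation with $n$ rows, the rows are linearly independent. So at most six are supported in the first block, and these represent $X$, a contradiction.

Let $n=5$. By Proposition 1(2) we may assume $X\succ0$. Consider the pairs $(U,Y)$ with $U$ square, $Y\in\mathcal{CP}^5$ and $X=U^TYU$. They form a nonempty compact set, because $\operatorname{tr}(EY)=\operatorname{tr}(EX)$. Choose a pair maximizing $\det Y$. Then $Y\succ0$, and it suffices to show that $\tau_2(Y)\le5$.

If $Y$ is orthogonal to an exceptional extreme matrix, all its factors are zeros of that matrix, and we are done. Assume that it is not.

We claim that every doubly nonnegative matrix near $Y$ is completely positive. Otherwise there are doubly nonnegative $Y_k\to Y$ and extreme copositive $B_k$ with $\operatorname{tr}(B_kY_k)<0$. Each $B_k$ is exceptional, so after scaling to trace one the $B_k$ are bounded. A limit point $B$ is copositive, has trace one, and is orthogonal to $Y$. Write $B$ as a sum of extreme matrices. Each is orthogonal to $Y$, so none is positive semidefinite or exceptional. Hence $\operatorname{tr}B=0$, a contradiction.

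Put $N_i=\{l:y_{il}>0\}$, and suppose that $N_j\subseteq N_i$ for some $i\ne j$. For small $\epsilon>0$, the matrix
$$Y'=(I-\epsilon e_ie_j^T)\,Y\,(I-\epsilon e_je_i^T)$$
is doubly nonnegative, and hence completely positive. Write $I+\epsilon e_je_i^T=DW$, with $D$ diagonal and $W$ having row sums one. Then $(WU,DY'D)$ is another pair, and $\det(DY'D)=(1+\epsilon)^2\det Y$. This contradicts maximality, so the sets $N_i$ are pairwise incomparable.

If the graph of $Y$ had a triangle, the sets $N_i$ of its three vertices would cut out three pairwise incomparable subsets of the two remaining indices. This is impossible. Hence every factor of $Y$ has at most two nonzero entries, and $Y\in\mathrm{SDD}^5_+$. ∎

## 3 A face on which segments save no vertices

As in [3, 4, 13], we construct a copositive form with finitely many zeros up to scaling. We start from a family of matchings whose outer products span a large space. We then thin the family until the supports barely overlap, without shrinking the span.

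Throughout, $k$ is a sufficiently large integer and $2\le r\le k/(10^4\log k)$. We set
$$K=1024\,r\ \text{ if } r\le\sqrt k,\qquad K=\lfloor k/32\rfloor\ \text{ otherwise}.$$
In both cases $2048\le K\le k/32$ and $K\le1024r^2$. Moreover,
$$(16K/k)^{K/(8r)}\le k^{-32}.\tag{3.1}$$
Indeed, in the first case the base is at most $k^{-1/4}$ and the exponent is $128$. In the second, the base is at most $1/2$ and the exponent is at least $32\log k$.

### 3.1 Marked matchings

Let $V=\{1,\dots,3k+2\}$, and let $T$ be the set of three-element subsets $\alpha\subset V$ with $\max\alpha-\min\alpha\le10$. Then $|T|=135k-240$, and each point lies in at most 135 triples. A triple is *spread* if it does not consist of consecutive integers. A *matching* is a set of pairwise disjoint triples of $T$, so it has at most $k$ elements.

Let $\mathcal M$ be the set of matchings with exactly $k$ triples, at most ten of them spread. Such a matching is determined by its spread triples and its two uncovered points. Hence
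$$|\mathcal M|\le(|T|+1)^{10}(3k+2)^2\le k^{13}.$$
Define
$$\Omega=\{(M,S):M\in\mathcal M,\ S\subseteq M,\ |S|=K\},\qquad \xi(M,S)=(\mathbf 1_{M\setminus S},\mathbf 1_S)\in\mathbb R^T\times\mathbb R^T .$$
We call the triples in $S$ *marked*. For $\Omega'\subseteq\Omega$, let $\mathcal V(\Omega')$ be the span of the matrices $\xi(\omega)\xi(\omega)^T$ with $\omega\in\Omega'$.

The next proof is a quadratic analogue of Chvátal's critical-edge argument for facets of stable set polytopes [7].

**Lemma 1.** $\dim\mathcal V(\Omega)\ge2|T|^2-O(k)$.

*Proof.* Join two triples of $T$ if they share two points. The resulting graph has bounded degree. It is connected, since $\{i<j<l\}$ can be moved to $\{i,i+1,l\}$ and then to $\{i,i+1,i+2\}$, and consecutive triples can be shifted by one.

Fix a spanning tree. To each tree edge $\{\alpha,\beta\}$ associate the two *moves* $(e_\beta-e_\alpha,0)$ and $(0,e_\beta-e_\alpha)$. Their *footprint* is the four-element set $\alpha\cup\beta$. The $2|T|-2$ moves are linearly independent, and each footprint meets the footprints of $O(1)$ moves. So there are $2|T|^2-O(k)$ unordered pairs of moves with disjoint footprints.

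Take such a pair $d,d'$, coming from $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$. Delete the eight points of the footprints, and group the remaining points in increasing order into $k-2$ triples. These have diameter at most ten. At most eight are spread, since each spread one encloses its own deleted point. Adding one of $\alpha,\beta$ and one of $\alpha',\beta'$ therefore gives a member of $\mathcal M$.

Mark an added triple exactly when its move is of the second kind. Bring the number of marks to $K$ with a fixed subset of the other $k-2$ triples. This yields four vectors $\xi,\ \xi+d,\ \xi+d',\ \xi+d+d'$ in $\xi(\Omega)$. The alternating sum of their outer products is $dd'^T+d'd^T$. These matrices are linearly independent for distinct unordered pairs of moves. ∎

### 3.2 Thinning by one congruence

The *signature* $\sigma(M,S)$ concatenates three indicator vectors: that of $S$, that of the spread triples of $M$, and that of the points not covered by $M$. It determines $(M,S)$ and has at most $K+12$ ones.

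We thin $\Omega$ by a congruence on signatures, in the manner of the constant weight codes of [9]. Property (b) below is related to the cover-free property of superimposed codes [11].

**Lemma 2.** *There are a prime $P\le\binom kK$, an integer $w_0$ and an integer vector $w$, all entries of $(w_0,w)$ lying in $[0,P-1]$, such that*
$$\Omega_0=\{\omega\in\Omega:\ w_0+w^T\sigma(\omega)\equiv0\pmod P\}$$
*has the following properties.*

*(a) $\mathcal V(\Omega_0)=\mathcal V(\Omega)$.*

*(b) For $2\le j\le r$, any $j$ distinct members $(M_i,S_i)$ of $\Omega_0$ satisfy $|S_1\cap\dots\cap S_j|\le K/(2j)$.*

*Proof.* Put $L=\binom kK$. By Bertrand's postulate there is a prime $P$ with $L/(2k^{18})\le P\le L/k^{18}$. Choose $w_0$ and $w$ uniformly at random. If $h$ members of $\Omega$ have affinely independent signatures over $\mathbb F_P$, they all lie in $\Omega_0$ with probability $P^{-h}$. In particular, the events $\omega\in\Omega_0$ are pairwise independent.

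We first consider (a). Fix $M$. Let $\mathcal W$ be the space of functions on the $K$-subsets $S$ of $M$ given by polynomials of degree at most two in $\mathbf 1_S$. Its dimension $D$ is at most $k^2$. Let $\phi(S)\in\mathbb R^D$ list the values at $S$ of a basis that is orthonormal for the uniform distribution.

The norm $\|\phi(S)\|$ does not depend on the choice of basis. Permutations of $M$ preserve $\mathcal W$ and act transitively on the sets $S$. Hence $\|\phi(S)\|^2$ equals its mean $D$ for every $S$. The random matrix
$$G_M=\frac PL\sum_{S:\,(M,S)\in\Omega_0}\phi(S)\phi(S)^T$$
has mean $I$, and pairwise independence gives
$$\mathbb E\|G_M-I\|_F^2\le PD^2/L\le k^{-14}.$$
A singular $G_M$ has $\|G_M-I\|_F\ge1$. So with probability at least $1-1/k$, all the $G_M$ are nonsingular.

In that event, consider a quadratic form vanishing on $\xi(\Omega_0)$. For each $M$ it restricts to an element of $\mathcal W$ whose coefficient vector lies in $\ker G_M$. It therefore vanishes on all of $\xi(\Omega)$, which is (a).

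We next consider (b). Let $2\le h\le\lceil\log r\rceil+1$, so that $2^h<4r$. Call an $h$-tuple in $\Omega$ *bad* if its signatures are affinely independent and $|S_1\cap\dots\cap S_h|>K/2^h$. Put $\rho=K/k$ and $s=\lfloor K/2^h\rfloor+1$, so that $s>K/(4r)$.

Draw $h$ members of $\Omega$ independently and uniformly, and condition on $S_1$ and on all the $M_i$. For $i\ge2$, a given $s$-subset of $S_1$ lies in $S_i$ with probability at most $\rho^s$. By (3.1), the proportion of bad tuples is thus at most
$$\binom Ks\rho^{s(h-1)}\le\big(3\cdot2^h\rho^{h-1}\big)^s\le(16\rho)^{hs/2}\le(16\rho)^{hK/(8r)}\le k^{-32h}.$$
Since $|\Omega|\le2k^{31}P$, the expected number of bad tuples in $\Omega_0$ is at most $\sum_{h\ge2}(2/k)^h<1/2$. So for some $w_0$ and $w$, property (a) holds and $\Omega_0$ contains no bad tuple.

An affine subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ vectors with entries in $\{0,1\}$. Among $j$ distinct signatures there are therefore $h=\lceil\log j\rceil+1$ affinely independent ones. As $2^h\ge2j$, property (b) follows. ∎

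### 3.3 The copositive form

Let $n$ be large and $2\le r\le n/(\kappa\log n)$, where $\kappa$ is a large absolute constant. Put $\ell=11+2\lceil\log r\rceil$, and let $k$ be the largest integer with $2|T|+2\ell+2\le n$. Then $k=n/270-O(\log r)$, so the assumptions above hold. Also $2^\ell\ge K+13$.

Name the coordinates of $v\in\mathbb R^n$ as
$$y,\qquad p_\alpha,\ q_\alpha\ \ (\alpha\in T),\qquad s,\qquad c_i,\ \bar c_i\ \ (0\le i<\ell),$$
together with fewer than 270 padding coordinates. Write $x_\alpha=p_\alpha+q_\alpha$, and extend the signature to the linear map
$$\sigma(v)=\Big(q,\ (x_\alpha)_{\alpha\text{ spread}},\ \big(y-\textstyle\sum_{\alpha\ni i}x_\alpha\big)_{i\in V}\Big).$$
Let $\Lambda$ consist of the padding coordinates and the linear forms
$$\sum_\alpha x_\alpha-ky,\qquad\sum_\alpha q_\alpha-Ky,\qquad s+\sum_{\alpha\text{ spread}}x_\alpha-10y,$$
$$c_i+\bar c_i-y\quad(0\le i<\ell),\qquad w_0y+w^T\sigma(v)-P\sum_i2^ic_i .$$
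Let $\pi(x)$ be the sum of $x_\alpha x_\beta$ over unordered pairs of distinct intersecting triples. Define
$$g(x)=k\sum_\alpha x_\alpha^2+2k\,\pi(x)-\Big(\sum_\alpha x_\alpha\Big)^2,$$
$$f(v)=g(x)+\pi(x)+\sum_\alpha p_\alpha q_\alpha+\sum_ic_i\bar c_i+\sum_{\lambda\in\Lambda}\lambda(v)^2 .$$
The treatment of linear and complementarity constraints here follows [6].

The Motzkin–Straus theorem [16] states that $x^T(I+A_G)x\ge(\sum x_i)^2/k$ for $x\ge0$ whenever the graph $G$, with adjacency matrix $A_G$, has independence number at most $k$. Hence $g(x)\ge0$ for $x\ge0$, and every summand of $f$ is nonnegative on $\mathbb R^n_+$. Let $C$ be the copositive matrix with $v^TCv=f(v)$.

**Proposition 2.** *The zeros of $f$ are the positive multiples of a finite set $Z$ of integer vectors $z$ with $y=1$ and $\|z\|_1\le n$. The coordinates $(p,q)$ map $Z$ bijectively onto $\xi(\Omega_0)$. Moreover,*
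$$N:=\dim\operatorname{span}\{zz^T:z\in Z\}\ge n^2/2-O(n\log r).$$

*Proof.* At a zero, every summand of $f$ vanishes. If $y=0$, the forms in $\Lambda$ force $v=0$, so we may assume $y=1$.

Since $\pi(x)=0$, the support of $x$ is a matching. We have $\sum x_\alpha=k$ and $g(x)=0$. The equality case of the Cauchy–Schwarz inequality then gives $x=\mathbf 1_M$ for a matching $M$ of size $k$. As $p_\alpha q_\alpha=0$, we get $q=\mathbf 1_S$ with $S\subseteq M$ and $|S|=K$. The condition $s\ge0$ gives $M\in\mathcal M$. Each $c_i$ is 0 or 1, so the last form shows that $(M,S)\in\Omega_0$.

Conversely, let $\omega\in\Omega_0$. The integer $(w_0+w^T\sigma(\omega))/P$ lies in $[0,K+13)$, so it has a unique binary expansion with $\ell$ digits. Hence $\xi(\omega)$ extends to exactly one zero $z$ with $y=1$. It satisfies $\|z\|_1\le k+\ell+11\le n$.

Projecting onto the coordinates $(p,q)$ gives $N\ge\dim\mathcal V(\Omega_0)$. The bound now follows from Lemmas 1 and 2, since $2|T|\ge n-2\ell-272$. ∎

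**Lemma 3.** *If $m$ distinct members of $Z$ are each a nonnegative combination of at most $r$ rows of $U$, then $U$ has at least $m$ rows.*

*Proof.* Fix such representations. For a row $u$, let $d(u)$ be the number of them in which $u$ has a positive coefficient. Let $J(u)$ be the support of the $q$-part of $u$. By nonnegativity, $J(u)$ lies in the marked set of every vector that uses $u$. If $d(u)\ge2$, Lemma 2(b) gives
$$|J(u)|\le\frac K{2\min\{d(u),r\}}\le\frac K{2d(u)}+\frac K{2r}.$$

We claim that $\sum1/d(u)\ge1$, where the sum runs over the rows used by any one of the $m$ vectors. This is clear if one of these rows has $d(u)=1$. Otherwise, the at most $r$ sets $J(u)$ cover the $K$ marked triples of the vector, so
$$K\le\frac K2\sum\frac1{d(u)}+\frac K2 .$$
This proves the claim. Now add the $m$ inequalities. Each row that is used contributes exactly one in total. ∎

## 4 Lower bounds for problem-dependent inner approximation schemes

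**Theorem 2.** *There is an absolute constant $\kappa$ such that the following hold for all sufficiently large $n$ and all $2\le r\le n/(\kappa\log n)$.*

1. *Some $X\in\mathcal{CP}^n$ satisfies $\tau_r(X)=\operatorname{cpr}X\ge n^2/2-\kappa n\log r$.*
2. *For every integer $m$ with $1\le m\le n^2/2-\kappa n\log r$, there is a regular program of order $n$ with $m$ constraints and $\nu_r=\nu_1=m$.*

*In particular, $\max_{X\in\mathcal{CP}^n}\tau_r(X)=n^2/2+O(n\log r)$.*

*Proof.* Let $F=\operatorname{cone}\{zz^T:z\in Z\}$. By Proposition 2, $F$ has dimension $N\ge n^2/2-\kappa n\log r$, and every nonzero nonnegative factor of a matrix in $F$ is a multiple of a member of $Z$.

For item 1, choose $X\in F$ outside the finitely many subspaces spanned by fewer than $N$ of the matrices $zz^T$. Every factorization of $X$ uses at least $N$ members of $Z$. So $\tau_r(X)\ge N$ by Lemma 3. Carathéodory's theorem gives $\operatorname{cpr}X\le N$.

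For item 2, take $A_1=E$, and choose $A_2,\dots,A_m$ so that $\mathcal A$ maps $\operatorname{span}F$ onto $\mathbb R^m$. Choose $b$ in the interior of $\mathcal A(F)$, outside every subspace spanned by fewer than $m$ of the vectors $\mathcal A(zz^T)$. With the cost matrix $C$ of Section 3.3, we have $v_p=0$.

The dual is strictly feasible because $C+E\in\operatorname{int}\mathcal{COP}^n$. The primal is strictly feasible because $b\in\operatorname{int}\mathcal A(\mathcal{CP}^n)=\mathcal A(\operatorname{int}\mathcal{CP}^n)$, by [17, Theorem 6.6]. So the program is regular.

Suppose that restricting to $\mathcal K_r(U)$ preserves the value zero. The restricted feasible set is compact, so this value is attained at some $\sum\mu_iv_iv_i^T$. Here $\mu_i>0$, and each $v_i$ is a convex combination of at most $r$ rows. Each $v_i$ is a zero of $f$. By the choice of $b$, at least $m$ distinct members of $Z$ occur. Lemma 3 gives $\nu_r\ge m$, and Proposition 1(3) gives equality.

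The last assertion follows from item 1 and $\operatorname{cpr}X\le\binom{n+1}2$. ∎

By Proposition 1(2), the inequality $\tau_r\ge N$ also holds on a nonempty open set of completely positive matrices.

Theorem 2 applies to every rule for selecting vertices and edges. A scheme that starts from $U=I$ and adds one vertex at a time, such as Max1 in [8], needs at least $m-n$ additions to become exact on these programs. The forgetfulness scheme cannot become exact while it keeps fewer than $m$ vertices.

The range of $r$ is within a factor $O(\log n)$ of the largest possible, since $\tau_n(X)\le n$. It cannot be extended beyond order $n/\log n$ using factors with entries in $\{0,1\}$. To see this, split the coordinates into $r=\lceil n/\log n\rceil$ blocks of nearly equal size. The $O(n^2/\log n)$ nonzero $0/1$ vectors supported in a single block then represent all such factors. We do not know whether the bound $(1/2-o(1))n^2$ holds for all $r=o(n)$, and we have not determined the linear term for $r=2$.

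### 4.1 Approximate representations

We now show that the obstruction for segments remains at inverse polynomial accuracy. Take $r=2$ in Section 3, so that $K=2048$. Then $P$, $|Z|$ and the coefficients of $f$ are bounded by $n^{O(1)}$. For $z\in Z$, write $\hat z=z/\|z\|_1$.

**Lemma 4.** *There is an absolute constant $\kappa_1$ with the following property. If $0<\eta\le n^{-\kappa_1}$, $v\in\Delta^n$ and $f(v)\le\eta^4$, then $\|v-\hat z\|_\infty\le n^{\kappa_1}\eta$ for some $z\in Z$.*

*Proof.* Write $\approx$ for equality up to $n^{O(1)}\eta$, with an exponent independent of $\kappa_1$. Replace by zero all entries of $v$ that are at most $\eta^2$. Call the result $v'$, and let $x,y$ refer to $v'$.

Each monomial in $\pi$, $\sum p_\alpha q_\alpha$ and $\sum c_i\bar c_i$ is at most $\eta^4$ at $v$, so it vanishes at $v'$. Also $f(v')\le n^{O(1)}\eta^2$. Hence $\lambda(v')\approx0$ for all $\lambda\in\Lambda$.

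The support of $x$ is a matching. Extend it arbitrarily to a set $M$ of $k$ triples. Then
$$g(x)=k\sum_{\alpha\in M}(x_\alpha-\bar x)^2,\qquad\bar x=\frac1k\sum_\alpha x_\alpha\approx y,$$
so $x_\alpha\approx y$ on $M$. The forms in $\Lambda$ give $\|v'\|_1\le n^{O(1)}(y+\eta)$. Since $\|v'\|_1\approx1$, we get $y\ge n^{-O(1)}$ when $\kappa_1$ is large.

Consider $v'/y$. In each pair $(p_\alpha,q_\alpha)$ and $(c_i,\bar c_i)$, one entry is zero and the sum is $\approx0$ or $\approx1$. The forms in $\Lambda$ then put $s$ and the padding coordinates near integers as well. Thus $v'/y\approx z$ for a nonnegative integer vector $z$ with first entry one and all entries at most ten.

Now $f(z)\approx0$ and $f(z)$ is an integer. So $f(z)=0$ when $\kappa_1$ is large, and $z\in Z$. Normalizing $v\approx yz$ gives $v\approx\hat z$. ∎

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is a $\gamma>0$ with the following property. For all sufficiently large $n$, some $X\in\mathcal{CP}^n$ with $\operatorname{tr}(EX)=1$ has Frobenius distance greater than $n^{-\gamma}$ from every cone $\mathrm{SDD}^n_+(U)$ for which $U$ has at most $(1/2-\delta)n^2$ rows.*

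*Proof.* Put $t=\lfloor(1/2-\delta)n^2\rfloor$, so that $N-t\ge\delta n^2/2$ for large $n$. We first choose $X$.

Take $z_1,\dots,z_N\in Z$ with linearly independent outer products, and let
$$\Pi=\Big\{\sum_i\mu_iz_iz_i^T:\ 1\le\mu_i\le2\Big\}.$$
The Gram determinant of the $z_iz_i^T$ is a positive integer, so $\Pi$ has $N$-dimensional volume at least one. On $\Pi$, both $\|\cdot\|_F$ and $\operatorname{tr}(E\,\cdot)$ are at most $2n^4$.

There are at most $|Z|^t$ nonzero subspaces spanned by at most $t$ of the matrices $zz^T$. The points of $\Pi$ within distance $\rho$ of one of these subspaces have total volume at most
$$|Z|^t(4n^4)^t(2\rho)^{N-t}.$$
This is less than one for $\rho=n^{-\kappa_2/\delta}$, with $\kappa_2$ a large absolute constant. Normalizing a remaining point of $\Pi$ gives an $X$ with $\operatorname{tr}(EX)=1$ and $\operatorname{tr}(CX)=0$. Its distance from all these subspaces exceeds $\rho/(2n^4)$.

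Let $\eta=n^{-\gamma/5}$, with $\gamma$ large. Suppose that $U$ has at most $t$ rows and that $Y\in\mathcal K_2(U)$ satisfies $\|X-Y\|_F\le\eta^5$. Write $Y=\sum\mu_iv_iv_i^T$, where $\mu_i\ge0$ and each $v_i$ lies on a segment between rows of $U$. Then
$$\sum\mu_i\le2,\qquad\sum\mu_if(v_i)=\operatorname{tr}(C(Y-X))\le n^{O(1)}\eta^5 .$$
The terms with $f(v_i)>\eta^4$ have total weight at most $n^{O(1)}\eta$. Discard them, and replace each remaining $v_i$ by the vector $\hat z$ from Lemma 4. This puts $X$ within $n^{O(1)}\eta$ of the span of the matrices $zz^T$ that occur.

It remains to show that at most $t$ members of $Z$ occur. Let $v=\lambda u+(1-\lambda)u'$, with $u,u'$ rows of $U$, and let $\|v-\hat z\|_\infty\le\theta:=n^{\kappa_1}\eta$. We may assume $\theta<1/(9n^2)$. Let $S$ be the marked set of $z$. The $q$-entries of $v$ are at least $2/(3n)$ on $S$ and at most $\theta$ elsewhere.

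One of the two terms, say $\lambda u$, therefore has $q$-entries at least $1/(3n)$ on at least half of $S$. In particular $\lambda\ge1/(3n)$, so the $q$-entries of $u$ outside $S$ are at most $3n\theta<1/(3n)$. Hence
$$\{\alpha:\ q_\alpha(u)\ge1/(3n)\}$$
is a subset of $S$ with at least $K/2$ elements. Distinct members of $Z$ share at most $K/4$ marked triples, by Lemma 2(b). So $u$ determines $z$, and at most $t$ members occur.

We conclude that $\rho/(2n^4)\le n^{O(1)}\eta$. This is false when $\gamma$ is large in terms of $\delta$. ∎

An inverse polynomial is the correct scale in Theorem 3. If $\operatorname{tr}(EX)=1$, then $X$ is the mean of $vv^T$ for a random $v\in\Delta^n$. By Maurey's sampling argument, some average of $t$ such matrices lies within Frobenius distance $t^{-1/2}$ of $X$.
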